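# Detecting change between symbol frequency distributions with the same rank-frequency law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two corpora of one language typically share a heavy-tailed rank-frequency law and differ in which word holds which rank. We determine how much text is needed to detect such a difference. For any two distributions with a common law, we give an explicit formula, accurate to one logarithmic factor, for the shortest length $n$ at which some label-invariant statistic separates them. We then compute the length needed by methods that are not tailored to the pair. For Zipf exponent $\gamma$, the Jensen-Shannon divergence of order $\alpha\in(1/(2\gamma),2]$ needs $n^{\theta+o(1)}$ tokens, where $\theta=\max\{1,\alpha\}/\min\{1,\alpha-1/(2\gamma)\}$. The most sensitive order is therefore $\alpha=1+1/(2\gamma)$, while the recommended $\alpha=2$ squares the required length. No order is optimal among all tests. The optimal exponent is $1+1/(4\gamma+8)$ for Zipf-type laws, $1+2/(9\gamma+16)$ for the exact Zipf law, and $13/12$ for an arbitrary common law.

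## I. INTRODUCTION

Whether two symbolic sequences have the same source is often decided by computing the Jensen-Shannon divergence of their symbol frequencies [1]. For texts this is delicate, because the frequency of the word of rank $r$ follows Zipf's law,

$$p(r)\propto r^{-\gamma},\qquad \gamma>1. \tag{1}$$

Gerlach, Font-Clos and Altmann [2] observed that English corpora from different years have practically the same law $p(r)$, although individual words move. They compared corpora through the divergences $D_\alpha$ of Burbea and Rao [3] and calculated how the bias and the fluctuations decay with the text length (see also Ref. [4]). On this basis they proposed $\alpha=2$.

Small errors do not make a measure sensitive, so three questions remain. Which changes can be seen in texts of a given length by any similarity measure? Which $\alpha$ sees them first? Can one do better than every $\alpha$?

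A suitable benchmark comes from Acharya *et al.* [5, 6]. It is the best test that is designed for the given pair of distributions but ignores the names of the symbols. They proved that if this test needs $n$ tokens, a universal test succeeds with $n^{3/2}$, and that for some pairs $n^{7/6}$ are necessary, both up to logarithms [6]. We know of no better published upper bound, even for pairs with a common law. Other work on the two-sample problem prescribes an $\ell_1$ distance [7, 8]. The assumption that one distribution is a relabeling of the other was studied, with a known reference, in Ref. [9]. A benchmark like ours was used for uniformity testing in Ref. [10].

In this paper we answer the three questions for pairs with a common law. We first identify the benchmark length of every such pair. We then find the cost of each $D_\alpha$ and the smallest cost of any test. The latter is of order $n^{13/12}$ at worst, which is below the lower bound for unrestricted pairs. The proofs are in the Appendices.

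## II. DEFINITION

Let $p,q$ be distributions on a countable vocabulary. Two texts of length $N$ are described by independent counts $X_i\sim\mathrm{Poi}(Np_i)$ and $Y_i\sim\mathrm{Poi}(Nq_i)$. This corresponds to the independent-count approximation of Ref. [2]. The pooled counts are $K_i=X_i+Y_i$.

A *test* is a possibly randomized rule that rejects with probability at most $1/10$ whenever $p=q$, whatever the common distribution. It *detects* a pair if it rejects with probability at least $9/10$. It is *label-invariant* if its rejection probability depends only on the *profile*, the multiset of nonzero pairs $(X_i,Y_i)$. All the $D_\alpha$, and the Jaccard, cosine and Hellinger measures, are functions of the profile.

The *detection length* of a pair $p\ne q$ is

$$n^*(p,q)=\inf\{N:\text{ some label-invariant test detects }(p,q)\text{ at length }N\}. \tag{2}$$

The test in Eq. (2) may depend on $(p,q)$. Since tokens can be discarded at random, detection is possible at every $N>n^*$.

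We call a pair *invariant* if the nonzero entries of $p$ and $q$ agree as multisets. Words may thus exchange ranks, disappear or be new. We consider three classes of invariant pairs:

- $\mathcal A$, with an arbitrary common law;
- $\mathcal Z_\gamma$, with $A^{-1}r^{-\gamma}\le p(r)\le Ar^{-\gamma}$ for all $r$, where $A\ge2^{\gamma+2}\zeta(\gamma)$ is fixed;
- $\mathcal E_\gamma\subset\mathcal Z_\gamma$, with $p(r)=r^{-\gamma}/\zeta(\gamma)$.

Consider a family of tests, one for each length. Its *cost* $N(n)$ on a class is the length beyond which it detects every pair of the class with $n^*\le n$.

The divergence of order $\alpha$ is

$$D_\alpha(p,q)=\frac1{\alpha-1}\sum_i\left[\frac{p_i^\alpha+q_i^\alpha}{2}-\Big(\frac{p_i+q_i}2\Big)^\alpha\right], \tag{3}$$

with the Jensen-Shannon divergence as its limit at $\alpha=1$. The $D_\alpha$ *test* reassigns each token to one of the texts by a fair coin. It rejects if the observed $D_\alpha(X/N,Y/N)$ exceeds the $9/10$ quantile of the reshuffled values. This is the exactly calibrated version of the resampling procedure in Ref. [2]. For fixed pooled counts, the normalized divergence $\tilde D_\alpha$ of Ref. [2] is an increasing function of $D_\alpha$, so it defines the same test.

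Finally, for a scale $n>0$ and each word with $p_i+q_i>0$, put

$$a_i=np_i,\quad b_i=nq_i,\quad \mu_i=\frac{a_i+b_i}2,\quad d_i=\frac{a_i-b_i}2,\quad \delta_i=\frac{d_i}{\mu_i}.$$

We group the words into bands $G_\ell$, $\ell\ge0$, with slightly wider versions $G_\ell^+$:

$$G_\ell=\{i:\ell\le\sqrt{\mu_i}<\ell+1\},\qquad G_\ell^+=\{i:\ell-\tfrac14\le\sqrt{\mu_i}<\ell+\tfrac54\}.$$

With $m_\ell=|G_\ell^+|$ and $0/0=0$, define

$$\Delta_n=\max_i|\sqrt{a_i}-\sqrt{b_i}|,\qquad Q_n=\sum_{\ell\ge1}S_\ell^2,\qquad S_\ell=\frac1{\sqrt{m_\ell}}\sum_{i\in G_\ell}\mu_i\delta_i^2, \tag{4}$$

$$R_n=\sum_{k\ge2}R^{(k)},\qquad R^{(k)}=\frac{\big(\sum_{i\in G_0}\mu_i^k\delta_i^2\big)^2}{k!\sum_{i\in G_0^+}\mu_i^k}, \tag{5}$$

$$\Omega_n=\max\{10\Delta_n,Q_n,R_n\},\qquad n_\Omega=\inf\{n:\Omega_n>1\}. \tag{6}$$

For $p\neq q$ one has $1/100\le n_\Omega<\infty$.

## III. INTERPRETATION

The three terms of $\Omega_n$ describe three ways in which a change can show.

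1. $\Delta_n$ is large when a single word moves by more than its sampling error.
2. $Q_n$ collects small movements of many words. The number $\mu_i\delta_i^2/n$ is within a factor 2 of the contribution of word $i$ to $D_1$. Thus $S_\ell$ is the Jensen-Shannon divergence carried by one band, in units of its sampling fluctuation.
3. $R_n$ is large when the repetitions of rare words tend to fall in the same text.

Our first result says that there is no fourth way.

**Theorem 1.** *There are absolute constants $c,C>0$ such that every invariant pair with $p\neq q$ satisfies*

$$c\,n_\Omega\le n^*(p,q)\le C\,n_\Omega\ln(2+n_\Omega). \tag{7}$$

Nothing is assumed about the shape of the common law. Note that $\Omega_n$ does not depend on which words rose and which fell. The reason is a conservation law: as many words cross any frequency upward as downward,

$$\sum_i\big(\mathbf 1[a_i>u]-\mathbf 1[b_i>u]\big)=0\qquad(u>0). \tag{8}$$

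In Appendix A we match rising with falling words and show that their first-order effects cancel in the law of the whole profile.

Without invariance, Eq. (7) fails by a power. Take $m$ words of frequency $1/(3m)$ and $m$ words of frequency $2/(3m)$. Move a mass $\kappa/\sqrt m$ evenly from one group to the other, with $\kappa$ a large constant. The words seen once are then shared unevenly between the texts, so $n^*=O(m)$. However, $n_\Omega\asymp m^{3/2}$.

## IV. FINITE-SIZE DETECTION

In practice the pair is unknown, so the test cannot be tailored to it. Table I summarizes the resulting costs.

| Test | Class | Exponent of $N(n)$ |
|---|---|---|
| $D_\alpha$, $0<\alpha\le\frac1{2\gamma}$ | $\mathcal Z_\gamma$ | $\infty$ |
| $D_\alpha$, $\frac1{2\gamma}<\alpha\le1$ | $\mathcal Z_\gamma$ | $2\gamma/(2\gamma\alpha-1)$ |
| $D_\alpha$, $1\le\alpha\le1+\frac1{2\gamma}$ | $\mathcal Z_\gamma$, $\mathcal E_\gamma$ | $2\gamma\alpha/(2\gamma\alpha-1)$ |
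| $D_\alpha$, $1+\frac1{2\gamma}\le\alpha\le2$ | $\mathcal Z_\gamma$, $\mathcal E_\gamma$ | $\alpha$ |
| Optimal | $\mathcal A$ | $13/12$ |
| Optimal | $\mathcal Z_\gamma$ | $1+1/(4\gamma+8)$ |
| Optimal | $\mathcal E_\gamma$ | $1+2/(9\gamma+16)$ |

*TABLE I. Scaling of the length needed to detect all changes whose detection length is at most $n$.*

### A. The spectrum $D_\alpha$

**Theorem 2.** *Let $1/(2\gamma)<\alpha\le2$. The cost of the $D_\alpha$ test on $\mathcal Z_\gamma$ is $n^{\theta(\alpha)+o(1)}$, where*

$$\theta(\alpha)=\frac{\max\{1,\alpha\}}{\min\{1,\alpha-1/(2\gamma)\}}. \tag{9}$$

*For $0<\alpha\le1/(2\gamma)$ the cost exceeds every power of $n$. On $\mathcal E_\gamma$, the exponent (9) holds for $1\le\alpha\le2$, and for $\alpha<1$ the cost is at least $n^{\theta(1)-o(1)}$.*

In both classes the unique best order in $(0,2]$ is

$$\alpha_{\rm opt}=1+\frac1{2\gamma}. \tag{10}$$

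This value appears in Ref. [2] as a boundary between two regimes of the fluctuations at $p=q$. Below it the noise comes from words seen a few times, and above it from the most frequent words.

### B. The optimal test

**Theorem 3.** *The smallest cost of any family of tests, label-invariant or not, is*

$$N(n)\asymp n^{13/12}\ \text{ on }\mathcal A,\qquad N(n)\asymp n^{1+\frac1{4\gamma+8}}\ \text{ on }\mathcal Z_\gamma,\qquad N(n)=n^{1+\frac2{9\gamma+16}+o(1)}\ \text{ on }\mathcal E_\gamma.$$

*One label-invariant test, which knows neither $n$ nor the law, attains the first two orders for all $\gamma$.*

We now describe this test. Its constants $B$ and $C_0$ are fixed in Appendix B. Split each text at random into two halves of length $N$, and let $X_i,Y_i,K_i$ refer to the first halves. For a scale $n$, put $t=N/n$ and form the windows

$$W_\ell=\{i:\ell-\tfrac18\le\sqrt{K_i/(2t)}<\ell+\tfrac98\},\qquad \ell\ge0.$$

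Let $L$ be the number of nonempty windows with $\ell\ge1$.

Give each token the sign $+1$ or $-1$ according to its text. For a set of $k$ tokens whose signs sum to $D$, let $\xi=(D^2-k)/k$, a centered chi-square term of the kind used in Refs. [6, 7]. For each word in a window with $\ell\ge1$, draw two disjoint random sets of $\lfloor K_i/2\rfloor$ of its tokens, giving $\xi_i$ and $\xi_i'$. Put

$$Z_\ell=|W_\ell|^{-1/2}\sum_{i\in W_\ell}\xi_i,\qquad Z'_\ell=|W_\ell|^{-1/2}\sum_{i\in W_\ell}\xi'_i.$$

From the second halves, cut $B$ independent pairs of texts of length $n$. Let $V_k$ count the cases in which a word of $W_0$ occurs exactly $k$ times in one of these pairs. Let $T_k$ be the sum of $\xi/(k-1)$ over these cases.

The test rejects if any of the following holds:

- **(i)** $|\sqrt{X_i}-\sqrt{Y_i}|>4\sqrt{\ln N}$ for some $i$;
- **(ii)** $\sum_\ell Z_\ell Z_\ell'>20\sqrt L$, with the sum over the even or over the odd $\ell\ge1$;
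- **(iii)** $T_k>10k\sqrt{V_k}$ for some $k\ge2$.

The scale is the largest $n\in\{1,2,4,\dots\}$ for which

$$t\ge C_0(\ln N+L^{1/4}). \tag{11}$$

If there is no such scale, or if $N<3$, the test accepts.

The exponent comes from rule (ii), whose signal $t^2Q_n$ must exceed the noise $\sqrt L$. Under Zipf's law $L$ is of order $n^{1/(\gamma+2)}$, the scale that also governs how many ranks a sample orders correctly [11].

## V. APPLICATION TO ENGLISH

With the value $\gamma=1.77$ used in Ref. [2], Eq. (10) gives $\alpha_{\rm opt}\approx1.28$. The cost exponents on $\mathcal Z_\gamma$ are $2$ for $D_2$, $1.39$ for the Jensen-Shannon divergence, $1.28$ for $D_{\alpha_{\rm opt}}$, and $1.07$ for the test of Sec. IV B.

This does not conflict with the fast decay of the bias at $\alpha=2$. It shows that a stable value and an early detection of change call for different orders. The comparison is asymptotic: our constants are large, and we have not evaluated the test on corpora.

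## VI. CONCLUSIONS

For two distributions with the same rank-frequency law, the explicit quantity $\Omega_n$ determines, up to a logarithmic factor, the length at which any similarity measure can first tell them apart. Within the spectrum $0<\alpha\le2$, the order $1+1/(2\gamma)$ has the smallest cost. Standardizing the divergence band by band and adding the squares lowers the cost further, to an exponent that no test can improve.

Theorem 1 and the exponent $13/12$ do not involve Zipf's law, so they apply to any system in which items exchange positions in a fixed abundance distribution. We have not removed the logarithm in Eq. (7). All results assume independent counts, so topical correlations within a text are not covered.

## APPENDIX A: LOWER BOUND IN THEOREM 1

Constants in this Appendix are absolute. Let $\bar p=(p+q)/2$.

**Proposition.** *Let $(p,q)$ be invariant, $\Omega_n\le1$ and $0<\sigma\le1/100$. At length $\sigma n$, the laws of the profile under $(p,q)$ and $(\bar p,\bar p)$ are within $C\sqrt\sigma$ in total variation.*

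Detection requires a distance of at least $4/5$. Hence there is an absolute $\sigma_0>0$ such that

$$\Omega_n\le1\ \Longrightarrow\ n^*\ge\sigma_0n. \tag{A1}$$

Applying this to all $n<n_\Omega$ gives the lower bound in Eq. (7). We prove the Proposition after two lemmas.

### 1. Forgetting the labels

Take finitely many independent coordinates with strictly positive laws $P_i$ on a countable set. For a signed measure $f$, put $\|f\|_P^2=\sum_z|f(z)|^2/P(z)$. On the product space we use the norm relative to $\bigotimes_iP_i$, which dominates the $\ell_1$ norm.

Write $[f]_G$ for the product of a signed measure $f$ on the coordinates $G$ with the laws $P_i$ on all other coordinates. Write $\omega\equiv\omega'$ if two signed measures have the same image when the order of the coordinates is forgotten. Exchanging coordinates $i$ and $j$ gives

$$[f]_i\equiv[f]_j+[(P_j-P_i)\otimes f]_{ij}, \tag{A2}$$

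where the first factor sits at $i$ and the second at $j$.

**Lemma 1.** *Let $j\in G$ and $|G|=m$, and let $f$ have total mass zero. Suppose $\|f\|_{P_k}\le F$ and $\|P_{k'}\|_{P_k}\le M$ for all $k,k'\in G$. Then $[f]_j\equiv[f']_G$ for some $f'$ of total mass zero and norm at most $MF/\sqrt m$.*

*Proof.* Averaging Eq. (A2) over the target coordinate gives

$$[f]_j\equiv\frac1m\sum_{k\in G}[f]_k+\frac1m\sum_{k\in G\setminus\{j\}}[(P_k-P_j)\otimes f]_{jk}.$$

The terms are orthogonal, because each factor has mass zero and the coordinate sets differ. Since $\|P_k-P_j\|_{P_j}^2\le M^2-1$, the squared norm is at most $M^2F^2/m$. ∎

A bound of order $m^{-1/2}$ for changing one coordinate of an unordered sample is due to Han and Niles-Weed [12, Theorem 1.6]. The linear form above allows us to add many such changes.

The next lemma is a multivariate Poisson approximation of a known type [13]. We prove it by the Charlier-Parseval method [14].

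**Lemma 2.** *Suppose that each word $i$ independently produces one point of type $z$ with probability $\pi_i(z)$, and otherwise nothing. Let $\nu=\sum_i\pi_i$ have finite mass, and let $\kappa=\sum_z\sup_i\pi_i(z)\le1/2$. Then the histogram of types is within $\sqrt\kappa$ in total variation of independent $\mathrm{Poi}(\nu(z))$ variables.*

*Proof.* By truncation, assume finitely many words and types, with all $\nu(z)>0$. The ratio of the two probability generating functions at $1+h$ is

$$\Phi(h)=\prod_i(1+\pi_i\cdot h)e^{-\pi_i\cdot h}=\sum_{\mathbf k}c_{\mathbf k}h^{\mathbf k}.$$

Parseval's identity for Charlier polynomials gives

$$1+\chi^2=\sum_{\mathbf k}c_{\mathbf k}^2\,\mathbf k!\,\nu^{-\mathbf k}=\mathbb E|\Phi(h)|^2,$$

where the $h_z$ are independent circular complex Gaussians of variance $1/\nu(z)$. Since $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$, the right side is at most $\mathbb E\exp\sum_i|\pi_i\cdot h|^2$. In standardized variables, this nonnegative quadratic form has trace $\sum_{i,z}\pi_i(z)^2/\nu(z)\le\kappa$. The expectation is therefore at most $1/(1-\kappa)$. Thus $\chi^2\le2\kappa$, and total variation is at most $\sqrt{\chi^2}/2$. ∎

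### 2. Frequent words

Let $\omega(u)$ be $0$ for $u\le2$, $1$ for $u\ge3$, and linear in between. We first move $d_i$ to $d_i'=(1-\omega(\mu_i))d_i$ along the path

$$d_i(s)=(1-s\,\omega(\mu_i))d_i,\qquad0\le s\le1.$$

As coordinates we take the finitely many words with $\sqrt{\mu_i}\ge3/4$. The others do not move and are independent of these.

Put $P(\mu,d)=\mathrm{Poi}(\sigma(\mu+d))\otimes\mathrm{Poi}(\sigma(\mu-d))$. For fixed $s$, let $P_i=P(\mu_i,d_i(s))$ and $\psi_i=\partial_dP(\mu_i,d_i(s))$. Each $\psi_i$ has mass zero. The derivative of $\bigotimes_iP_i$ with respect to $s$ is

$$-\sum_i\omega(\mu_i)d_i[\psi_i]_i. \tag{A3}$$

*Bounds within a band.* Summing the Poisson series gives, also for complex $v,w$,

$$\|P(\mu+v,d+w)\|^2_{P(\mu,d)}=\exp\left(\frac{\sigma|v+w|^2}{\mu+d}+\frac{\sigma|v-w|^2}{\mu-d}\right).$$

Fix $\ell\ge1$. Since $\Delta_n\le0.1$, for $i\in G_\ell^+$ the square roots of $\mu_i\pm d_i(s)$ lie in $[\ell-0.35,\ell+1.35]$. These means are thus at least $c\ell^2$ and differ by at most $C\ell$.

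It follows that, in every norm $\|\cdot\|_{P_k}$ with $k\in G_\ell^+$, the holomorphic function $P$ is bounded by $C$ within distance $\ell/\sqrt\sigma$ of the convex hull of the parameters of $G_\ell^+$. By Cauchy's estimates, on this hull

$$\|P\|\le C,\qquad\|\partial P\|\le C\sqrt\sigma/\ell,\qquad\|\partial^2P\|\le C\sigma/\ell^2. \tag{A4}$$

*Decomposition into crossings.* For any Lipschitz function $\varphi$,

$$\Big|d_i\varphi(\mu_i)-\frac12\int_{b_i}^{a_i}\varphi(u)\,du\Big|\le\frac{d_i^2}2\sup|\varphi'|, \tag{A5}$$

with the supremum taken between $b_i$ and $a_i$. Put $\epsilon_i(u)=\mathbf 1[a_i>u]-\mathbf 1[b_i>u]$. Then

$$\omega(\mu_i)d_i=\frac12\int_2^\infty\omega(u)\epsilon_i(u)\,du+e_i,\qquad|e_i|\le d_i^2/2.$$

Only words of $G_1$ can have $e_i\ne0$, since no other interval meets $[2,3]$. By Lemma 1 and Eq. (A4), $\sum_ie_i[\psi_i]_i$ is equivalent to a measure of mass zero on the coordinates $G_1^+$, with norm at most $C\sqrt\sigma S_1$.

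*Matching.* For each $u>2$, Eq. (8) lets us match the words with $\epsilon_i(u)=1$ to those with $\epsilon_i(u)=-1$. These words lie outside $G_0$, and the matching can be chosen piecewise constant in $u$.

Take a matched pair, named so that $|d_i|\le|d_j|$, and let $j\in G_\ell$. Both intervals contain $u$. Hence $i\in G_\ell^+$, and the parameters of $P_i$ and $P_j$ differ by at most $2|d_j|$ in each entry. By Eq. (A2), the contribution of the pair is, up to sign,

$$[\psi_i]_i-[\psi_j]_j\equiv[\psi_i-\psi_j]_j+[(P_j-P_i)\otimes\psi_i]_{ij}.$$

Apply Lemma 1 to coordinate $j$. For the first term use $G=G_\ell^+$. For the second use $G=G_\ell^+\setminus\{i\}$, which has at least $m_\ell/2$ elements, and keep the factor at $i$ fixed. By Eq. (A4), the pair is equivalent to a measure of mass zero on the coordinates $G_\ell^+$, with norm at most

$$C\sigma|d_j|/(\ell^2\sqrt{m_\ell}).$$

Word $j$ is matched only for $u$ in an interval of length $2|d_j|$, and $d_j^2/\ell^2\le4\mu_j\delta_j^2$. Integrating over $u$ and summing over $j\in G_\ell$ thus gives a norm of at most $C\sigma S_\ell$.

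We have shown that (A3) is equivalent to $\sum_{\ell\ge1}[f_\ell]_{G_\ell^+}$, where $f_\ell$ has mass zero and norm at most $C\sqrt\sigma S_\ell$. Terms whose indices have the same parity involve disjoint coordinates, so they are orthogonal. The total norm is at most $C\sqrt{\sigma Q_n}$. Integrating over $s$, the law of the profile changes by at most $C\sqrt\sigma$.

### 3. Rare words

It remains to replace $d_i'$ by $0$. All nonzero $d_i'$ belong to $G_0\cup G_1$. Let $U=G_0^+\cup G_1^+$, on which $\mu_i<5.1$, and put

$$E_k=\sum_{i\in G_0\cup G_1}\mu_i^k\delta_i^2,\qquad F_k=\sum_{i\in U}\mu_i^k.$$

We have $\mu_i<4$ on $G_1$ and $\mu_i\ge9/16$ on $G_1^+$. Therefore

$$\frac{E_k^2}{k!F_k}\le2R^{(k)}+2\,\frac{29^k}{k!}S_1^2\le C\qquad(k\ge2). \tag{A6}$$

Apply Lemma 2 to the words of $U$, with the nonzero count pairs $(x,y)$ as types. Here $\kappa\le e^{22\sigma}-1$. At a cost of $C\sqrt\sigma$, we may replace the two profiles of $U$ by Poisson histograms. With $k=x+y$ and $\delta_i'=d_i'/\mu_i$, the first has intensity

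$$\nu(x,y)=\frac{\sigma^k}{x!\,y!}\sum_{i\in U}e^{-2\sigma\mu_i}\mu_i^k(1+\delta_i')^x(1-\delta_i')^y.$$

The second intensity $\nu_0$ is obtained by setting $\delta_i'=0$, so $\nu_0(x,y)\ge c\,\sigma^kF_k/(x!\,y!)$.

For $|\delta|\le1$, the product $(1+\delta)^x(1-\delta)^y$ differs from $1+(x-y)\delta$ by at most $2^k\delta^2$, and the two are equal if $k=1$. The linear term in $\nu$ involves

$$\sum_id_i\varphi_k(\mu_i),\qquad\varphi_k(u)=(1-\omega(u))e^{-2\sigma u}u^{k-1}.$$

By Eq. (8), $\sum_i\int_{b_i}^{a_i}\varphi_k=0$. The sum converges absolutely, and only words of $G_0\cup G_1$ contribute. Moreover, $|\varphi_1'|\le2$ and $|\varphi_k'(u)|\le Cku^{k-2}$ for $k\ge2$. Since $a_i,b_i\le2\mu_i$, Eq. (A5) bounds the linear sum by $Ck2^kE_{\max(k,2)}$. Consequently

$$|\nu-\nu_0|(x,y)\le Ck^2(2\sigma)^kE_{\max(k,2)}/(x!\,y!).$$

Using Eq. (A6) and $F_1\ge F_2/6$, we obtain

$$\sum_{x+y\ge1}\frac{(\nu-\nu_0)^2}{\nu_0}\le C\sum_{k\ge1}k^4(8\sigma)^k\frac{E_{\max(k,2)}^2}{k!F_k}\le C\sigma.$$

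The left side bounds the Kullback-Leibler divergence between the Poisson histograms. Pinsker's inequality completes the proof of the Proposition. ∎

## APPENDIX B: UPPER BOUNDS IN THEOREMS 1 AND 3

### 1. Two estimates

For $K\sim\mathrm{Poi}(\lambda)$ and $x\ge1$,

$$\Pr(|\sqrt K-\sqrt\lambda|\ge x)\le2\min\{1,\lambda\}\,e^{-(x-1)^2}. \tag{B1}$$

This follows from the Chernoff bound and $k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$. For $\lambda<1$, one first uses $\Pr(K\ge k)\le\lambda\Pr(K\ge k-1)$.

Given the pooled counts, the signs of the tokens are independent, with mean $\delta_i$ for word $i$. For $k\ge1$ signs of mean $\delta$, the variance of $D^2$ is

$$2k(k-1)(1-\delta^4)+4k(k-1)(k-2)(\delta^2-\delta^4).$$

Hence

$$\mathbb E\xi=(k-1)\delta^2,\qquad\operatorname{Var}\xi\le2+4\,\mathbb E\xi. \tag{B2}$$

### 2. Level and power

We condition on the pooled counts, so the scale $n$ may depend on them. We first fix $B$ large and then $C_0$ large. Condition (11) then makes $N$ large and ensures $Bn\le N$.

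By Eq. (B1), with probability $1-o(1)$ uniformly in $p,q$, the square roots of all $X_i,Y_i,K_i$ are within $2\sqrt{\ln N}$ of the square roots of their means. The part of this event that concerns the $K_i$, together with $t\ge C_0\ln N$, implies

$$|\sqrt{K_i/(2t)}-\sqrt{\mu_i}|\le\tfrac18\ \text{ for all } i,\qquad\text{and so}\qquad G_\ell\subset W_\ell\subset G_\ell^+. \tag{B3}$$

*Level.* Let $p=q$. Rule (i) does not reject on the event above. Windows of equal parity are disjoint, so each sum in (ii) has conditional mean zero and variance at most $4L$. Given the pooled counts of the short texts, $T_k$ is a sum of $V_k$ independent centered terms in $[-1,1]$. By Chebyshev's inequality, the rejection probability is at most

$$o(1)+\frac2{100}+\sum_{k\ge2}\frac1{100k^2}<\frac1{10}.$$

*Power.* Assume $\Omega_n>1$ and Eq. (B3). There are three cases.

If $\Delta_n>0.1$, then on the event above some word has $|\sqrt{X_i}-\sqrt{Y_i}|\ge0.1\sqrt t-4\sqrt{\ln N}$. Rule (i) rejects.

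If $Q_n>1$, choose the parity for which $Q'=\sum S_\ell^2>1/2$. Let $z_\ell$ be the conditional mean of $Z_\ell$. For $i\in G_\ell$ we have $\lfloor K_i/2\rfloor-1\ge t\mu_i/2$. Equations (B2) and (B3) give

$$z_\ell\ge tS_\ell/2,\qquad\operatorname{Var}Z_\ell\le2+4z_\ell. \tag{B4}$$

Conditionally, $Z_\ell'$ is an independent copy of $Z_\ell$. The sum in (ii) therefore has mean $M=\sum z_\ell^2\ge t^2/8$ and variance at most $C(L+M+M^{3/2})$. By Eq. (11) and Chebyshev's inequality, it exceeds $20\sqrt L$ with probability at least $0.98$.

If $R_n>1$, some $k$ has $R^{(k)}\ge k^22^{-k}/6$. Put $h=B2^k\sum_{i\in G_0^+}\mu_i^k/k!$. Then $\operatorname{Var}T_k\le\mathbb EV_k\le h$, and

$$\mathbb ET_k\ge e^{-2}\sqrt{B2^kR^{(k)}h}\ge ck\sqrt{Bh}.$$

With probability at least $0.98$, both $V_k\le100h$ and $T_k\ge\mathbb ET_k-10\sqrt h$. Rule (iii) then rejects if $B$ is large.

### 3. Theorem 1

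Choose $n<2n_\Omega$ with $\Omega_n>1$, and use this fixed scale. The factor $L^{1/4}$ was needed only for rule (ii), which we now omit. If $Q_n>1$, we use instead the tailored rule

$$\sum_\ell S_\ell Z_\ell>20\sqrt{Q'},$$

summed over the chosen parity. This rule is label-invariant. When the two sources agree, the sum has mean zero and variance at most $2Q'$. For the given pair, Eq. (B4) gives a mean $M\ge tQ'/2$ and a variance at most $2Q'+4\sqrt{Q'}M$. So $t\ge C_0\ln N$ suffices, and this holds for $N=Cn\ln(2+n)$. ∎

### 4. Theorem 3

Since $\sum_i\mu_i=n$, at most $Cn^{1/3}$ bands are occupied. On $\mathcal Z_\gamma$, at most $2r$ words have $\mu_i>Anr^{-\gamma}$, and the others occupy at most $1+\sqrt{Anr^{-\gamma}}$ bands. Taking $r\asymp n^{1/(\gamma+2)}$ and using Eq. (B3) gives $L\le Cn^{1/(\gamma+2)}$. The value $\gamma=1$ in this bound covers $\mathcal A$.

Let $n^*\le n_0$, and let $n_1$ be the power of two in $(n_0/\sigma_0,2n_0/\sigma_0]$. If $N\ge Cn_0^{1+1/(4\gamma+8)}$, then $n_1$ satisfies Eq. (11) with probability $1-o(1)$. The selected scale $n$ is then at least $n_1$. By Eq. (A1), $\Omega_n>1$, so the test detects the pair.

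On $\mathcal E_\gamma$, put $\theta=(9\gamma+18)/(9\gamma+16)$ and use the fixed scale $n=c(N/\ln N)^{1/\theta}$. A changed word of rank at most $r$ in $p$ or $q$ has $|\sqrt{p_i}-\sqrt{q_i}|\ge cr^{-1-\gamma/2}$. Rule (i) detects it if $r\le r_0=c(N/\ln N)^{1/(\gamma+2)}$.

If there is no such word, then $S_\ell=0$ for $\ell>L'=(nr_0^{-\gamma})^{1/2}$. We therefore restrict rule (ii), and the count $L$, to $\ell\le L'$. Since $9/\theta=8+\gamma/(\gamma+2)$, Eq. (11) holds for large $N$. All pairs with $n^*<\sigma_0n$ are detected. ∎

## APPENDIX C: LOWER BOUNDS IN THEOREM 3

We use the standard second-moment method, with a prior at the boundary between sparse and dense alternatives [15, 16]. If a mixture of alternatives has $\chi^2$ divergence at most $1/100$ from a mixture of cases with $p=q$, then every test has average power at most $0.15$.

### 1. The classes $\mathcal Z_\gamma$ and $\mathcal A$

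Let $\rho=\lfloor c_0n^{1/(\gamma+2)}\rfloor$, with $n$ large. The distribution $\bar p$ has two words of frequency $zj^{-\gamma}$ at each site $j$. For $\mathcal Z_\gamma$ the sites are all $j\ge1$. For $\mathcal A$ we set $\gamma=1$ and keep only $\rho<j\le2\rho$. In both cases $z\asymp1$.

Let $\lambda_j=2nzj^{-\gamma}$. If $c_0$ is small, consecutive values of $\sqrt{\lambda_j}$ are at least $10$ apart for $j\le4\rho$. Also $\sqrt{\lambda_j}\asymp\rho$ for $\rho<j\le2\rho$.

Each site in $(\rho,2\rho]$ becomes active independently with probability $\rho^{-1/2}$. Its two words then receive $\delta_i=\eta$ and $-\eta$ in random order, where $\eta^2=\kappa\rho^{-9/4}$. All other $\delta_i$ vanish. The pair $p_i=\bar p_i(1+\delta_i)$, $q_i=\bar p_i(1-\delta_i)$ belongs to the class. With probability $1-o(1)$, the active set $I$ has $|I|\ge\sqrt\rho/2$.

*Such pairs have $n^*\le n$.* At length $n$, select the words with $|\sqrt{K_i}-\sqrt{\lambda_j}|\le4$ for some $j\in I$. Let $V$ be their number and $T$ the sum of their $\xi_i$, computed from all $K_i$ tokens. By Eq. (B2), rejecting when $T>5\sqrt V$ defines a label-invariant test.

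By Eq. (B1), each $j\in I$ selects a bounded number of words on average. Indeed, the sites up to $4\rho$ are separated, and the remaining ones contribute at most $Cne^{-c\rho^2}$. Each changed word is selected with probability at least $1-2e^{-9}$. Thus, with probability at least $0.98$, we have $V\le C|I|$ and at least $|I|$ changed words are selected.

In that case the conditional mean $M$ of $T$ is at least $c|I|\rho^2\eta^2\ge c'\kappa\sqrt{|I|}$. Its conditional variance is at most $2V+4M$. A large constant $\kappa$ therefore ensures detection.

*No test detects them all.* At length $N=tn$, take likelihood ratios with respect to $(\bar p,\bar p)$. Those of two perturbations $\delta,\tilde\delta$ have inner product $\exp(2N\sum_i\bar p_i\delta_i\tilde\delta_i)$. Averaging over the prior gives

$$1+\chi^2=\prod_{\rho<j\le2\rho}\left[1+\frac{\cosh(2t\lambda_j\eta^2)-1}{\rho}\right]\le\exp\big[\cosh(C\kappa t\rho^{-1/4})-1\big].$$

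This is at most $1.01$ for $t\le c\rho^{1/4}$. Hence $N(n)\ge cn\rho^{1/4}\asymp n^{1+1/(4\gamma+8)}$. ∎

### 2. The class $\mathcal E_\gamma$

Let $N=n^{\theta'}$ with $1<\theta'<(9\gamma+18)/(9\gamma+16)$. Put $t=N/n$ and $\rho=2\lceil N^{1/(\gamma+2)}\rceil$. The restriction on $\theta'$ means that $t^{9/2}=o(\rho)$.

Group the ranks in $(\rho,2\rho]$ into consecutive couples. The frequencies of a couple are $f(1\pm\eta)$, with $\eta\asymp1/\rho$ and $Nf\eta^2\asymp1$. Assign the couple to the band $\lfloor\sqrt{nf}\rfloor$. There are $L'\asymp\rho/\sqrt t$ bands entirely covered by these ranks, and each contains of order $\sqrt t$ couples.

In $p$, give the two frequencies of each couple to its two words in independent random order. Under the null mixture, $q=p$. Under the alternative, each of the $L'$ bands becomes active with probability $L'^{-1/2}$. In an active band, each couple is reversed in $q$ with probability $c_1t^{-1/4}$. All choices are independent.

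With probability $1-o(1)$, at least $\sqrt{L'}/2$ bands are active and each contains at least $ct^{1/4}$ reversed couples. A reversed word has $\mu_i\delta_i^2\asymp1/t$, and $m_\ell\le C\sqrt t$. Hence $S_\ell\ge c/t$ in each active band, and

$$Q_n\ge c\sqrt{L'}/t^2\to\infty.$$

By Theorem 1, these pairs have $n^*\le Cn\ln n$.

Let $F_\pm$ be the laws of the counts of a couple in one text under the two orders. Since $Nf\eta^2\le C$, we have $\chi^2(F_\mp\|F_\pm)\le C$. By joint convexity, the reversed law $\frac12(F_+\otimes F_-+F_-\otimes F_+)$ has $\chi^2$ divergence at most $C$ from the null law $\frac12(F_+\otimes F_++F_-\otimes F_-)$.

An active band therefore has divergence at most

$$(1+Cc_1^2t^{-1/2})^{C\sqrt t}-1\le e^{C'c_1^2}-1=:x.$$

The full mixture has divergence at most $(1+x/L')^{L'}-1\le e^x-1$. This is below $1/100$ for small $c_1$. Hence $N(Cn\ln n)\ge n^{\theta'}$ for large $n$. ∎

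## APPENDIX D: DERIVATION OF EQ. (9)

Put $v_i=(X_i-Y_i)/K_i$. The test uses the statistic

$$J=N^\alpha D_\alpha(X/N,Y/N)=\sum_{i:K_i\ge1}K_i^\alpha g(v_i),\qquad g(v)=\sum_{j\ge1}g_jv^{2j},$$

where

$$g_j=\frac{2^{-\alpha}\alpha}{(2j)!}\prod_{l=2}^{2j-1}(l-\alpha).$$

For $0<\alpha\le2$ all $g_j$ are nonnegative, so $g_1v^2\le g(v)\le g(1)v^2$.

Let $\lambda_i=N(p_i+q_i)$, $\beta=\max\{1/(2\gamma),\alpha-1\}$ and $\tau=N^\beta\sqrt{\ln N}$. We use the elementary Poisson moment estimate

$$\mathbb E\big[K^b\mathbf 1_{K\ge j}\big]\asymp\lambda^j(1+\lambda)^{b-j}\qquad(j=1,2;\ b\text{ fixed}).$$

The $r$-th largest $\lambda_i$ is of order $Nr^{-\gamma}$. Therefore

$$\mathbb E\sum_{i:K_i\ge1}K_i^{2\alpha-2}\le CN^{1/\gamma}+C\sum_{r\le N^{1/\gamma}}(Nr^{-\gamma})^{2\alpha-2}\le C\tau^2. \tag{D1}$$

### 1. Upper bound

Let $\mathbb E_0$ denote the mean under reshuffling, given the pooled counts. Since $\mathbb E_0v_i^4\le3/K_i^2$, the reshuffled variance of $J$ is at most $C\sum K_i^{2\alpha-2}$. By Eq. (D1), the critical value is at most $\mathbb E_0J+O_P(\tau)$. Here and below, the bounds in probability are uniform on $\mathcal Z_\gamma$.

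Let $J'$ be defined like $J$, with $g(v)-g_1v^2$ in place of $g$. With $\xi_i$ computed from all $K_i$ tokens,

$$J-\mathbb E_0J=g_1T+(J'-\mathbb E_0J'),\qquad T=\sum_{i:K_i\ge1}K_i^{\alpha-1}\xi_i.$$

Given $K_i$, the likelihood ratio of $|X_i-Y_i|$ with respect to reshuffling is proportional to $\cosh(|X_i-Y_i|\operatorname{artanh}\delta_i)$, which is increasing. If $|\delta_i|=1$, then $|v_i|=1$. Since $J'$ increases in each $|v_i|$, it stochastically dominates its reshuffled version. The same variance bound as for $J$ then gives $J'-\mathbb E_0J'\ge-O_P(\tau)$.

By Eq. (B2), the mean of $T$ is

$$M\asymp\sum_i\delta_i^2\lambda_i^2(1+\lambda_i)^{\alpha-2}.$$

Equation (B2) also bounds the conditional variance. For the variance of the conditional mean we use the Poisson Poincaré inequality,

$$\operatorname{Var}\phi(K)\le\lambda\,\mathbb E[\phi(K+1)-\phi(K)]^2,$$

with $\phi(k)=k^{\alpha-1}(k-1)$ and $\phi(0)=0$. Since $(1+\lambda_i)^{\alpha-1}\le C\tau$, this gives

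$$\operatorname{Var}T\le C\tau^2+C\sum_i\delta_i^2\lambda_i^2(1+\lambda_i)^{2\alpha-3}\le C(\tau^2+M\tau).$$

The power therefore tends to one if $M/\tau\to\infty$.

Now let $n^*<\sigma_0n$, so that $\Omega_n>1$ by Eq. (A1). We claim that

$$\sum_i\frac{d_i^2}{1+\mu_i}\ge c. \tag{D2}$$

If $\Delta_n>0.1$, one word has $2|d_i|\ge0.1\max\{0.1,\sqrt{2\mu_i}\}$. If $Q_n>1$, then $\sum_{\mu_i\ge1}d_i^2/\mu_i>1$. If $R_n>1$, use $R^{(k)}\le\sum_{i\in G_0}d_i^2/k!$. This proves Eq. (D2).

For $t=N/n\ge1$ we have $\delta_i\lambda_i=2td_i$ and $1+\lambda_i\le2t(1+\mu_i)$. As $\alpha\le2$ and $\mu_i\le n$, Eq. (D2) yields

$$M\ge ct^\alpha\sum_id_i^2(1+\mu_i)^{\alpha-2}\ge cN^\alpha n^{-\max\{1,\alpha\}}.$$

Since $\alpha-\beta=\min\{1,\alpha-1/(2\gamma)\}$, we get $M/\tau\to\infty$ uniformly for $N\ge n^{\theta(\alpha)+\varepsilon}$, for every $\varepsilon>0$.

### 2. Lower bound

Consider a pair in which only two words change. Write $J=J_0+J_1$, where $J_1\ge0$ is their contribution. Given the pooled counts, $J_0$ has the same law as under reshuffling. So $J_0$ alone exceeds the critical value with probability at most $1/10$.

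We claim that $J_0$ falls with probability $o(1)$ in any interval of length $o(N^\beta)$ whose position depends on the pooled counts.

- If $\beta=1/(2\gamma)$, then with probability $1-o(1)$ at least $cN^{1/\gamma}$ unchanged words have $K_i=2$. Each contributes $0$ or $2^\alpha g(1)$ according to a fair coin. The claim follows from the bound on the largest binomial probability.
- If $\beta=\alpha-1>1/(2\gamma)$, assume that the most frequent word is unchanged. Its pooled count $K$ is of order $N$. Conditionally on $K$, its contribution divided by $K^{\alpha-1}$ converges in law to $g_1\chi_1^2$. This limit has no atoms, which gives the claim.

Consequently, the power is at most $1/10+o(1)$ whenever $J_1=o_P(N^\beta)$. We apply this with $N=n^{\theta'}$, $\theta'>1$, to two examples.

*Two rare words.* For any fixed law in the class, including the exact Zipf law, exchange a word with $1\le np_i\le C$ and a word with $np_i\le1/4$. Then $\Delta_n\ge1/2$, so $n^*\le Cn\ln n$ by Theorem 1. The most frequent word is unchanged, and $J_1=O_P((N/n)^\alpha)$. The test fails if $\theta'(\alpha-\beta)<\alpha$. This gives the lower bound for $\alpha\ge1$, the statement for $\alpha\le1/(2\gamma)$, and the bound on $\mathcal E_\gamma$ for $\alpha<1$.

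*Two frequent words.* For $\alpha<1$, take the distribution $\bar p$ of Appendix C 1. Give its two most frequent words $\delta_i=\pm C/\sqrt n$, with $C$ so large that $\Delta_n\ge1$. Again $n^*\le Cn\ln n$. Now $\beta=1/(2\gamma)$, and $g(v)\le g(1)v^2$ gives $J_1=O_P(N^\alpha/n)$. The test fails if $\theta'(\alpha-\beta)<1$. This completes the proof of Theorem 2. ∎
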